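# A Square-Root Scaling Law for Mini-Batch Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2026a) proved that Random Reshuffling (RR) dominates Stochastic Gradient Descent (SGD) in smooth convex optimization when each step uses one component. We determine how much of this survives mini-batching. Consider $n=mb$ convex $L$-smooth functions on $\mathbb R^d$ with an $\ell$-smooth average, processed in batches of size $b$. SGD tolerates stepsizes of order $1/(\ell+L/b)$ in every dimension. We show that, up to logarithmic factors in $n$, the largest constant stepsize that is safe in expectation for RR on all such problems is $1/\Lambda$, where
$$\Lambda=\min\Big\{L,\ m\ell,\ \ell+\frac Lb+\sqrt{\frac{L\ell d}{b}}\Big\}.$$
Below this threshold, the average of the iterates from the first halves of the epochs satisfies the bound of SGD. Above it, RR diverges in expectation on an instance whose components share a minimizer. This gives the tuned worst-case rate of that average under interpolation, up to logarithms, for all batch sizes, all dimensions, and any number of epochs greater than one. At $b=L/\ell$, RR is slower than SGD by a factor of $\min\{\sqrt d,b,m\}$, again up to logarithms.

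## 1 Introduction

Training a model usually means minimizing a finite sum $f=\frac1n\sum_{i=1}^nf_i$. The textbook method, SGD, draws fresh indices at every step. Implementations tend to use RR, which permutes the data at the start of each epoch and then reads them in order.

For convex $L$-smooth components, the theory of RR long required a stepsize $\eta\lesssim1/(nL)$. Liu (2026a) relaxed this to $\eta\lesssim1/L$ and proved a bound that is never worse than that of SGD. With one component per step, $1/L$ is also the limit for SGD.

Mini-batches change the benchmark. The smoothness constant $\ell$ of $f$ can be far below $L$, and SGD with batch size $b$ allows $\eta\lesssim1/(\ell+L/b)$ (Ma et al., 2018; Gower et al., 2019). This is the linear scaling rule: the stepsize grows in proportion to $b$ until $b\approx L/\ell$.

Liu's argument does not reach this range, because it needs every update to be nonexpansive. With $m=n/b$ batches per epoch, a batch average is only guaranteed to be $\min\{L,m\ell\}$-smooth. The resulting stepsize can be smaller than that of SGD by a factor of order $\sqrt n$. We therefore ask:

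> *How far can the stepsize of RR grow with the batch size, and when does RR keep up with SGD?*

### 1.1 Our Contributions

We answer this question for constant stepsizes, up to logarithmic factors. Unlike for SGD, the answer depends on the dimension. Let $\nu=\ln(3n)$ and
$$\Lambda=\min\Big\{L,\ m\ell,\ \ell+\frac Lb+\sqrt{\frac{L\ell d}{b}}\Big\}.\tag{1}$$

- For $\eta\lesssim1/(\nu\Lambda)$, the average of the iterates from the first halves of $K$ epochs has expected error $O\big(\frac{D^2}{\eta mK}+\frac{\eta\sigma_\star^2}{b}\big)$, which is the bound of SGD (Theorem 1). Here $D$ is the initial distance to a minimizer and $\sigma_\star^2$ is the gradient variance there.
- For $\eta\gtrsim\nu^2/\Lambda$, there is an instance in $\mathbb R^d$ with $\sigma_\star=0$ on which RR diverges in expectation (Theorem 2).
- For $\sigma_\star=0$ and $K\ge2$, the tuned worst-case error of the same average is $\Lambda D^2/(mK)$, up to logarithms (Corollary 1).

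Thus, over a wide range of batch sizes, the safe stepsize of RR grows like $\sqrt b$.

### 1.2 Related Work

Rates for RR with $\eta\lesssim1/(nL)$ are due to Mishchenko et al. (2020) and Nguyen et al. (2021), with a lower bound by Cha et al. (2023). The closest works are Liu (2026a) and its extension (Liu, 2026b). The latter covers all $\eta<2/L$ and gives nearly matching lower bounds for single-component steps. Chen and Zhang (2026) treat the last iterate.

Yun et al. (2022) and Cai et al. (2024) analyze shuffling with mini-batches, using stepsizes that shrink with the epoch length. De Sa (2020) and X. Liu (2026) give quadratic examples on which RR is worse than SGD at stepsizes where both are stable. We know of no earlier dimension-dependent stepsize threshold for RR on convex sums.

We borrow several tools. The swap coupling comes from Sherman et al. (2021), as used by Liu (2026a). Lemma 2 uses the PAC-Bayesian method of Gaussian perturbation (Catoni and Giulini, 2017; Zhivotovskiy, 2024). Indexing nearly orthogonal directions by subsets follows Feldman (2016). Iterates that memorize the sample appear in nonsmooth lower bounds by Koren et al. (2022) and Schliserman et al. (2025).

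## 2 Preliminary

**Notation.** Write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. A set in a subscript denotes an average, as in $f_S=\frac1{|S|}\sum_{i\in S}f_i$. The Bregman divergence of $f_i$ is $\mathrm B_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. The constants $c,C,C_1,\dots$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute.

**Objective.** We minimize $f=f_{[n]}$ over $\mathbb R^d$, where $n=mb$ for integers $m,b\ge1$.

**Assumption 1 (Minimizer).** $f$ attains its minimum $f_\star$ at some $x_\star$.

**Assumption 2 (Convexity).** All components are convex.

**Assumption 3 (Smoothness).** All components are $L$-smooth and $f$ is $\ell$-smooth, where $L/n\le\ell\le L$.

By Lemma 1(b) below, the range of $\ell$ loses no generality. It implies $\Lambda\ge\max\{\ell,L/b\}$. Set $g_i=\nabla f_i(x_\star)$ and $\sigma_\star^2=\frac1n\sum_i\|g_i\|^2$. We use the following standard facts freely.

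**Lemma 1.**

(a) A convex $\beta$-smooth function $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le\beta\langle\nabla h(x)-\nabla h(y),x-y\rangle$. If also $h\ge0$, then $\|\nabla h\|^2\le2\beta h$ and $h(x)\le2h(y)+\beta\|x-y\|^2$.

(b) $f_S$ is $\min\{L,n\ell/|S|\}$-smooth, since $nf-|S|f_S$ is convex.

(c) The expectation of a convex function of a sum sampled without replacement is at most its value with replacement (Hoeffding, 1963). Hence Chernoff bounds apply. Also, for vectors $a_i$ and a uniform subset $I\subseteq V$ of fixed size,
$$\mathbb E\|a_I\|^2\le\|a_V\|^2+\frac1{|I||V|}\sum_{i\in V}\|a_i\|^2.$$

## 3 Mini-Batch Random Reshuffling

**Algorithm 1.** The input is $x_1^1\in\mathbb R^d$ and $\eta>0$. For $k=1,\dots,K$:

1. Draw a fresh uniform permutation of $[n]$ and cut it into batches $I_k^1,\dots,I_k^m$ of size $b$.
2. For $t=1,\dots,m$, set $x_k^{t+1}=x_k^t-\eta\nabla f_{I_k^t}(x_k^t)$.
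3. Set $x_{k+1}^1=x_k^{m+1}$.

Let $D=\|x_1^1-x_\star\|$, $M=\lceil m/2\rceil$, and $\bar x_K=\frac1{KM}\sum_{k\le K}\sum_{t\le M}x_k^t$.

### 3.1 The Stepsize Threshold of RR

**Theorem 1.** There is $c>0$ such that, under Assumptions 1–3, every $\eta\le c/(\nu\Lambda)$ and $K\ge1$ satisfy
$$\mathbb E[f(\bar x_K)-f_\star]\lesssim\frac{D^2}{\eta mK}+\frac{\eta\sigma_\star^2}{b}.$$

**Theorem 2.** There is $C>0$ with the following property. For all $m,b,d\ge1$, $L/n\le\ell\le L$ and $\eta\ge C\nu^2/\Lambda$, some instance on $\mathbb R^d$ satisfies Assumptions 1–3 with $\sigma_\star=0$ and $D=1$, and has
$$\lim_{K\to\infty}\mathbb E[f(x_{K+1}^1)-f_\star]=\infty,\qquad \mathbb E[f(\bar x_K)-f_\star]\gtrsim\frac{\Lambda}{\nu^2m}\quad\text{for all }K\ge2.$$

**Corollary 1.** Let $K\ge2$. Taking the supremum over instances on $\mathbb R^d$ that satisfy Assumptions 1–3 with $\sigma_\star=0$ and initial distance $D$,
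$$\frac{\Lambda D^2}{\nu^2mK}\lesssim\inf_{\eta>0}\sup_f\mathbb E[f(\bar x_K)-f_\star]\lesssim\frac{\nu\Lambda D^2}{mK}.$$

The proofs are in Subsections 4.2–4.4.

For comparison, averaged SGD with $mK$ independent batches satisfies the bound of Theorem 1 for all $\eta\le1/(4(\ell+L/b))$ (Garrigos and Gower, 2023). Its tuned error for $\sigma_\star=0$ is therefore $O((\ell+L/b)D^2/(mK))$.

Put $\kappa=L/\ell$ and suppose $m\ge\kappa$, so that the term $m\ell$ in (1) plays no role. The threshold then has the following regimes.

| Batch size | Order of $1/\Lambda$ | Growth in $b$ |
|---|---|---|
| $b\le\kappa/d$ (when $d\le\kappa$) | $b/L$ | linear |
| $b\le d/\kappa$ (when $d\ge\kappa$) | $1/L$ | none |
| $\max\{\kappa/d,d/\kappa\}\le b\le\kappa d$ | $\sqrt{b/(L\ell d)}$ | square root |
| $b\ge\kappa d$ | $1/\ell$ | saturated |

SGD saturates at $b=\kappa$, which is $d$ times earlier. At that batch size, and for any $m$, the ratio $\Lambda/(\ell+L/b)$ has order $\min\{\sqrt d,b,m\}$. So dominance can fail by a polynomial factor even when $d$ is a small power of $n$. For $b=m=\kappa=\sqrt n$ and $d=n$, the ratio has order $\sqrt n$. In fixed dimension, by contrast, RR matches the bound of SGD up to a logarithm at every batch size.

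## 4 Theoretical Analysis

Late in an epoch, the iterate carries information about which indices remain. It may therefore reach a point where the remaining components are much more curved than $f$. Subsection 4.1 gives one lemma that limits this effect and one that produces it. Subsections 4.2 and 4.3 turn them into the two theorems.

### 4.1 Two Core Lemmas

The first lemma says that a random partial average is approximately smooth, uniformly over a ball.

**Lemma 2.** Fix $P\subseteq[n]$ with $|P|\ge n/2$, a point $z$, radii $0<h\le\rho$, and $X>0$. Let $U$ be a uniform $r$-subset of $P$. Under Assumptions 2 and 3, with probability at least $1-e^{-X}$, all $x,w$ with $\|x-z\|\le\rho$ and $\|w\|\le h$ satisfy
$$\mathrm B_U(x+w,x)\le\Big(8\ell+\frac{4LX}{r}\Big)h^2+26\sqrt{\frac{L\ell d}{r}}\,h\rho.$$

A standard covering argument pays $Ld/r$ in curvature. Convexity lets us use its geometric mean with $\ell$, which is the source of the square root in (1).

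The second lemma gives each small set $R$ a direction in which its members are highly curved, while the overall average stays flat.

**Lemma 3.** Let $1\le r\le n_0\le n$ and $0<\varepsilon\le\theta\le1$. Let $R$ range over the subsets of $[n_0]$ of size at most $r$. If $d_0\ge C_2r\nu/\theta^2$, there are unit vectors $c_R\in\mathbb R^{1+d_0}$, with zeroth coordinate $\theta/4$ and $|\langle c_R,c_{R'}\rangle|\le\theta/2$ for $R\ne R'$, such that the following holds. Define $N(u,y)=(\varepsilon^2u^2+\theta^2\|y\|^2)^{1/2}$ and
$$\Phi_i(u,y)=\min_{z\ge N(u,y)}\ \frac{z^2}2+\frac12\sum_{R\ni i}\big(|\langle c_R,y\rangle|-z\big)_+^2,\qquad i\in[n_0].$$

(a) Each $\Phi_i$ is convex and $11$-smooth, and $\Phi_{[n_0]}$ is $(\theta^2+10r/n_0)$-smooth.

(b) Suppose $|\langle c_{R'},y\rangle|<N(u,y)$ for all $R'\ne R$. Then
$$\nabla\Phi_i=\alpha\langle c_R,y\rangle(0,c_R)+\alpha'(\varepsilon^2u,\theta^2y)$$
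for some $\alpha\in[0,\frac12]$ and $\alpha'\in[0,1]$. Here $\alpha=0$ if $i\notin R$ or $|\langle c_R,y\rangle|\le N$, and $\alpha=\frac12$ if $i\in R$ and $|\langle c_R,y\rangle|\ge2N$.

Both lemmas are proved in Appendix A.

### 4.2 Bound I: Convergence below the Threshold

**Analysis.** Assume the hypotheses of Theorem 1, so that $\eta\ell\le c$ and $\eta L/b\le c$. Translate so that $x_\star=0$. Put $\varphi_i(x)=\mathrm B_i(x,0)\ge0$ and $\varphi=\varphi_{[n]}=f-f_\star$, so that $\nabla f_i=\nabla\varphi_i+g_i$.

We study one epoch, conditionally on its starting point, and drop the index $k$. Let $U_j$ be the union of the last $j$ batches. Define
$$a_t=\mathbb E\varphi_{I^t}(x^t)=\mathbb E\varphi_{U_{m-t+1}}(x^t),\qquad A=\sum_{t=1}^ma_t,\qquad\Xi=\frac{\eta^2m\sigma_\star^2}{b}.$$

In the first half of the epoch, the updates are nonexpansive in mean square. This is enough for the swap coupling.

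**Lemma 4.** Let $\Delta^2=16(\eta/b)^2(LA/m+\sigma_\star^2)$. For $t\le M$,
$$\mathbb E\varphi(x^t)\le2a_t+L\Delta^2,\qquad|\mathbb E\langle g_{I^t},x^t\rangle|\le\sigma_\star\Delta.$$

For the rest of the epoch we use Lemma 2, centered at a first-half iterate. The quantity to control is the excess
$$Q_t=\Big(4\eta^2\|\nabla\varphi_{U_{m-t+1}}(x^t)\|^2-\eta\varphi_{U_{m-t+1}}(x^t)\Big)_+.$$
By Lemma 1, $Q_t=0$ for $t\le M$.

**Lemma 5.** For every $s\le M$ and $s\le t\le m$,
$$\mathbb E\|x^t-x^s\|^2\le400(\eta ma_s+3\Xi),\qquad\sum_{t'=s}^m\mathbb EQ_{t'}\le\tfrac18(\eta ma_s+3\Xi).$$

Both lemmas are proved in Appendix B.

**Proof of Theorem 1.** Convexity gives $\langle\nabla\varphi_i(x),x\rangle\ge\varphi_i(x)$. Lemma 1 gives
$$\eta^2\mathbb E\|\nabla f_{I^t}(x^t)\|^2\le\frac{\eta a_t+\mathbb EQ_t}2+\frac{4\eta^2La_t}b+\frac{2\eta^2\sigma_\star^2}b.$$
Expanding $\|x^{t+1}\|^2$ and summing over $t$, we obtain
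$$\mathbb E\|x^{m+1}\|^2\le\|x^1\|^2-\eta A+\frac12\sum_t\mathbb EQ_t-2\eta\sum_t\mathbb E\langle g_{I^t},x^t\rangle+2\Xi.\tag{2}$$
Choose $s\le M$ to minimize $a_s$, so that $ma_s\le2A$. By Lemma 5, the excess term in (2) is at most $\eta A/8+\Xi$.

For $t>s$ and $j=m-t+1$, exchangeability gives
$$\mathbb E\langle g_{I^t},x^t\rangle=\mathbb E\langle g_{U_j},x^t-x^s\rangle+\mathbb E\langle g_{I^s},x^s\rangle.$$
Moreover $\mathbb E\|g_{U_j}\|^2\le\sigma_\star^2/(jb)$. By Lemmas 4 and 5, the inner-product term in (2) is at most
$$2\eta m\sigma_\star\Delta+80\sqrt{\Xi(2\eta A+3\Xi)}\le\frac{8\eta L}b\,\eta A+\frac{\eta A}4+O(\Xi).$$
For small $c$, it follows that $\mathbb E\|x^{m+1}\|^2\le\|x^1\|^2-\eta A/2+O(\Xi)$.

Lemma 4 also gives $\eta\sum_{t\le M}\mathbb E\varphi(x^t)\le3\eta A+\Xi$. Combine these two inequalities, sum over the epochs, divide by $\eta MK$, and apply Jensen's inequality. ∎

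### 4.3 Bound II: Divergence above the Threshold

**Analysis.** The main case is
$$\eta\Lambda\ge C\nu^2,\qquad\eta\ell<4,\qquad\Lambda>\nu^2L/b.\tag{3}$$

The instance has variables $x=(u,v,y)$. The scalar $u$ sets the scale, and $v$ keeps a clock and a sketch of the indices seen so far. Shortly before the epoch ends, the sketch identifies the set $R$ of remaining "active" indices, and $y$ receives a tiny push along $c_R$. The last $O(\nu)$ batches amplify this push and pass it back to $u$.

Only about $b/(\eta L)$ indices per batch need to be active. Lemma 3 with $\theta^2\approx\eta\ell$ then needs dimension about $b/(\eta^2L\ell)$, up to logarithms, in agreement with (1).

*Parameters.* Fix $C_1$ large, and then $C$ much larger. Let $J$ be the smallest odd integer that is at least $10\nu+1$. Set
$$b_0=\Big\lceil C_1\Big(\nu+\frac b{\eta L}\Big)\Big\rceil,\quad n_0=b_0m,\quad r=2b_0(J+1),\quad t_0=m-J,$$
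$$\theta^2=\frac{\eta\ell}{10^4},\quad\mu=n^{-4},\quad\delta=\frac\mu b,\quad\tau=n^{-21},\quad\varepsilon=n^{-25},\quad d_0=\Big\lceil\frac{C_2r\nu}{\theta^2}\Big\rceil.$$
By (3), both $\eta L$ and $\eta\ell m$ are at least $C\nu^2$, and $b>\nu^2$. Hence $n\ge m>C\nu^2/4$ is as large as we need. Also $n^{-1/2}\le\theta\le1/50$, $b_0\le b$, $r\le n_0\le n$, and $d_0\le n^3$.

Call the indices in $[n_0]$ *active*. Let $v,y\in\mathbb R^{1+d_0}$, with coordinates numbered from zero, and take $c_R$ and $\Phi_i$ from Lemma 3.

*The sketch.* Choose unit vectors $\zeta_1,\dots,\zeta_{n_0}\in\mathbb R^{d_0}$ such that any at most $4r$ of them have Gram matrix $\succeq I/2$. They exist by the fact quoted in Appendix A.2, after enlarging $C_2$ if necessary. Put $\xi_i=(1/b,\zeta_i)$ for active $i$, and $\xi_i=(1/b,0)$ otherwise. Define
$$W=\Big\{\Big(\alpha_0,\sum_{i=1}^{n_0}\alpha_i\zeta_i\Big):\ \alpha_0,\dots,\alpha_{n_0}\in[0,\tfrac14],\ \text{at most $r$ of }\alpha_1,\dots,\alpha_{n_0}\text{ nonzero}\Big\},$$
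$$Z_R=W+\Big(t_0-1,\sum_{i\in[n_0]\setminus R}\zeta_i\Big).$$
The set $W$ describes what the previous epoch leaves in the sketch.

For $R\ne R'$, a difference of points in $Z_R$ and $Z_{R'}$ involves at most $4r$ of the $\zeta_i$, and one coefficient has magnitude at least $3/4$. So these sets are at distance at least $1/2$.

*The push.* Take the map equal to $c_R$ on the $3/16$-neighborhood of $Z_R$, for each $R$, and zero elsewhere. Convolve it with a smooth product probability kernel supported in a cube inscribed in the ball of radius $1/16$. The result $\Psi$ equals $c_R$ within distance $1/8$ of $Z_R$, and vanishes beyond distance $1/4$ from $\bigcup_RZ_R$. Its derivatives of order at most two are $O(d_0^2)$.

Fix a smooth $\chi$ equal to $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Set $T(x)=0$ for $u\le0$, and otherwise
$$T(x)=-\tau u\,\chi\big(\|y\|^2/u^2\big)\,\big\langle\Psi(v/(\delta u)),y\big\rangle.$$

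*The components.* Define
$$\eta f_i(x)=2\mu\|x\|^2-\mu u\langle\xi_i,v\rangle+T(x)+\frac\mu2(y_0-u)_+^2+\frac{\theta^2}2\|y\|^2+\mathbf 1_{\{i\le n_0\}}\frac{400b}{b_0}\Phi_i(u,y).\tag{4}$$

**Lemma 6.** Under (3), the instance (4) has dimension at most $d$ and satisfies Assumptions 1–3. Every $f_i$ is $(\mu/\eta)$-strongly convex and has minimum value $0$ at the origin.

Call $x$ *ready* if

- $u>0$ and $v/(\delta u)$ is within distance $1/20$ of $W$, and
- $y=-wc_{R_0}+y^\perp$ for some $R_0$, where $0\le w\le n^5u$, $y^\perp\perp c_{R_0}$, and $\|y^\perp\|\le\theta w/16$.

**Lemma 7.** Suppose an epoch starts at a ready point. With probability at least $1-1/n$, the coordinate $u$ stays positive, and the epoch ends at a ready point with $u$ multiplied by at least $n^{10}$.

Both lemmas are proved in Appendix C.

**Proof of Theorem 2.** We distinguish three cases. Unused coordinates start at zero and do not enter the objective.

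*Case 1: $\eta\ell\ge4$.* Take $f_i(x)=\ell x^2/2$ and start at $1$. Each step multiplies $x$ by $-q$, where $q\ge3$, so the iterates diverge. If the last iterate included in $\bar x_K$ is $(-q)^p$, then $|\bar x_K|\ge q^p/(2(p+1))\ge1/2$. The error is at least $\ell/8\ge\Lambda/(8m)$.

*Case 2: $\Lambda\le\nu^2L/b$.* Then $\eta L/b\ge4$. Take $f_1(x)=Lx^2/2$, let the other components be zero, and start at $1$. Each epoch multiplies $x$ by $-q$, where $q\ge3$, so the iterates diverge. With probability at least $2^{-K}$, index $1$ avoids the first $M-1$ batches in every epoch. In that event $|\bar x_K|\ge3^{K-1}/(2K)$. The expected error is thus $\gtrsim L/n\ge\Lambda/(\nu^2m)$.

*Case 3: (3) holds.* Use (4), starting at the ready point $(1,0,0)$. With probability at least $(1-1/n)^K$, the conclusion of Lemma 7 holds in all $K$ epochs. Then $\|x_{K+1}^1\|\ge n^{10K}$, and the $u$-coordinate of $\bar x_K$ is at least $n^{10(K-1)}/(nK)$. Since $f(x)\ge\mu\|x\|^2/(2\eta)$, the expected loss diverges. For $K\ge2$ we also get $\mathbb Ef(\bar x_K)\ge1/\eta>\ell/4\ge\Lambda/(4m)$. ∎

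### 4.4 Proof of Corollary 1

The upper bound is Theorem 1 with $\eta=c/(\nu\Lambda)$. For $\eta\ge C\nu^2/\Lambda$, the lower bound follows by rescaling Theorem 2.

For smaller $\eta$, take $f_i(x)=\lambda x^2/2$ with $\lambda=\Lambda/(2C\nu^2mK)\le\ell$, and start at $D$. Since $\eta\lambda\le1/(2mK)$, every iterate is at least $D/2$. The error is at least $\lambda D^2/8$. ∎

## 5 Conclusion and Future Work

The stepsize range of Liu (2026a) extends to $1/\Lambda$ under mini-batching and no further, up to logarithms. Whether RR keeps up with SGD in the worst case therefore depends on the dimension.

Several questions remain. Our two thresholds differ by a factor of order $\nu^3$. We treat only constant stepsizes, and Theorem 1 does not cover the last iterate or the average over whole epochs. We also do not claim that its noise term is optimal.

## Appendix A. Proofs of the Core Lemmas

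### A.1 Proof of Lemma 2

Define $H_i(p,q)=\min\{\mathrm B_i(p,q)/(Lh^2),1\}\in[0,1]$. Since $e^a\le1+2a$ on $[0,1]$, Lemma 1(c) gives $\mathbb E_U\exp(rH_U-2rH_P)\le1$ at every $(p,q)$.

Let $\pi_0=\mathcal N((z,z),\alpha^2I)$, with $\alpha$ chosen below. By Fubini's theorem and Markov's inequality, $\mathbb E_{\pi_0}\exp(rH_U-2rH_P)\le e^X$ with probability at least $1-e^{-X}$. On this event, the Donsker–Varadhan inequality gives, for every distribution $\pi$,
$$\mathbb E_\pi H_U\le2\,\mathbb E_\pi H_P+\frac{\mathrm{KL}(\pi\|\pi_0)+X}r.\tag{5}$$
Take $\pi_\pm=\mathcal N((x\pm w,x),\alpha^2I)$. Then $\mathrm{KL}(\pi_\pm\|\pi_0)\le5\rho^2/(2\alpha^2)$. Because $f_P$ is $2\ell$-smooth,
$$\mathbb E_{\pi_\pm}\mathrm B_P(p,q)\le\ell(h^2+2d\alpha^2).\tag{6}$$

For every base point $q$, convexity gives
$$\mathrm B_i(x+w,x)\le f_i(x+w)+f_i(x-w)-2f_i(x)\le\mathrm B_i(x+w,q)+\mathrm B_i(x-w,q).$$
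The left side is also at most $Lh^2$. Hence it is at most $Lh^2[H_i(x+w,q)+H_i(x-w,q)]$.

The function $\mathrm B_i(\cdot,q)$ is convex, so $H_i(p,q)\ge H_i(x\pm w,q)$ for all $p$ in a half-space whose boundary passes through $x\pm w$. Given $q$, this half-space has probability $1/2$ under $\pi_\pm$. Therefore
$$\mathrm B_i(x+w,x)\le2Lh^2\big(\mathbb E_{\pi_+}H_i+\mathbb E_{\pi_-}H_i\big).$$
Average over $i\in U$ and apply (5) and (6):
$$\mathrm B_U(x+w,x)\le8\ell h^2+\frac{4LXh^2}r+16\ell d\alpha^2+\frac{10Lh^2\rho^2}{r\alpha^2}.$$
Finally choose $\alpha^2=h\rho\sqrt{L/(\ell dr)}$. ∎

**Remark.** The dimension enters Theorem 1 only through (6). By Gaussian integration by parts, the left side of (6) is a Bregman divergence of the Gaussian smoothing of $f_P$, plus $\alpha^2\mathbb E\operatorname{tr}\nabla^2f_P(q)$. So Theorem 1 holds with $d$ replaced by any $d'>0$ such that $\operatorname{tr}\nabla^2f\le d'\ell$ almost everywhere.

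### A.2 Proof of Lemma 3

We use the following fact (Baraniuk et al., 2008). Draw $p$ independent uniform vectors from $\{\pm d_0^{-1/2}\}^{d_0}$. If $d_0\ge C_3q\ln(3p)$, then with probability at least $3/4$, any at most $q$ of them have a Gram matrix with spectrum in $[\frac12,\frac32]$.

There are at most $(n+1)^r$ sets $R$. Apply the fact with $q=\lceil2/\theta^2\rceil$ to obtain vectors $\tilde c_R$. By Hoeffding's inequality, we may also assume $|\langle\tilde c_R,\tilde c_{R'}\rangle|\le\theta/4$ for $R\ne R'$. Put $c_R=(\theta/4,\sqrt{1-\theta^2/16}\,\tilde c_R)$. These vectors have the stated inner products.

Fix $x=(u,y)\ne0$ and let $\mathcal A=\{R:|\langle c_R,y\rangle|\ge N(x)\}$. If $\mathcal A$ had $q$ distinct members, then $q\theta^2\le\frac32+q\theta^2/16$, which is false. Hence $|\mathcal A|<q$ and
$$\sum_{R\in\mathcal A}c_Rc_R^\top\preceq2I.\tag{7}$$

*(a)* The function $\Phi_i$ is a partial minimum of a jointly convex function over a convex set, so it is convex. Let $z$ be optimal at $x$. Put $\lambda=z/N(x)\ge1$ and $\mathcal A_i=\{R\ni i:|\langle c_R,y\rangle|\ge z\}\subseteq\mathcal A$.

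At $x+h$ the value $\lambda N(x+h)$ is feasible, and it is at least $z+\lambda\langle\nabla N(x),h\rangle$. For small $h$, this gives
$$\Phi_i(x+h)\le\frac{\lambda^2}2N(x+h)^2+\frac12\sum_{R\in\mathcal A_i}\Big(|\langle c_R,y+h_y\rangle|-z-\lambda\langle\nabla N(x),h\rangle\Big)_+^2,$$
with equality at $h=0$. Each absolute value here is affine near $h=0$, and $N$ is $\theta$-Lipschitz.

If $\mathcal A_i$ is empty, optimality forces $\lambda=1$. For $R\in\mathcal A_i$ we have $\lambda\theta\le|\langle c_R,y\rangle|/\|y\|$. Consequently, for small $h$,
$$\Phi_i(x+h)+\Phi_i(x-h)-2\Phi_i(x)\le\theta^2\|h\|^2+\sum_{R\in\mathcal A,\,R\ni i}\Big(2\langle c_R,h_y\rangle^2+3\frac{\langle c_R,y\rangle^2}{\|y\|^2}\|h\|^2\Big).$$
By (7), the sum over all of $\mathcal A$ is at most $10\|h\|^2$. Each $R$ contains at most $r$ indices, so the average of the right side over $i$ is at most $(\theta^2+10r/n_0)\|h\|^2$.

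A continuous function on a line is concave if its small symmetric second differences are nonpositive at every point. Thus $\Phi_i-\frac{11}2\|\cdot\|^2$ is concave on all lines missing the origin, and by continuity on all lines. Together with convexity, this proves $11$-smoothness. The same argument applies to $\Phi_{[n_0]}$.

*(b)* Near $x$, only the term of $R$ can be nonzero. Write $e=|\langle c_R,y\rangle|$. If $i\notin R$ or $e\le N$, then $\Phi_i=N^2/2$. Otherwise $\Phi_i=N^2/2+(e-N)^2/2$ for $e\le2N$, and $\Phi_i=e^2/4$ for $e\ge2N$. Differentiating gives the claim. ∎

## Appendix B. Proofs of the Lemmas for Bound I

### B.1 Proof of Lemma 4

Let $\pi$ be the permutation of the epoch. Fix a position $p$ in batch $t$, and let $q$ be an independent uniform position. Let $\tilde x$ be the trajectory obtained by swapping positions $p$ and $q$. If $q$ lies in batch $t$ or later, then $\tilde x^t=x^t$.

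Condition on a value of $q$ in batch $s<t$. Then
$$x^{s+1}-\tilde x^{s+1}=\frac\eta b\big(\nabla f_{\pi(p)}(x^s)-\nabla f_{\pi(q)}(x^s)\big).$$
Since $\|\nabla f_i\|^2\le4L\varphi_i+2\|g_i\|^2$, this difference has second moment at most $16(\eta/b)^2(La_s+\sigma_\star^2)$.

At a step strictly between $s$ and $t$, condition on $\pi(p)$ and on the entries of all earlier batches. Both trajectories use the same batch, which is uniform in a pool $V$ of size at least $n/2$. By Lemma 1, the expected change in their squared distance is at most
$$-\eta\big(2-2\eta\ell-\eta L/b\big)\langle\nabla f_V(x)-\nabla f_V(\tilde x),x-\tilde x\rangle\le0.$$
Averaging over $q$ gives $\mathbb E\|x^t-\tilde x^t\|^2\le\Delta^2$.

The pair $(\pi(q),\tilde x^t)$ has the same law as $(\pi(p),x^t)$, while $\pi(q)$ is uniform and independent of $x^t$. Hence
$$\mathbb E\varphi(x^t)=\mathbb E\varphi_{\pi(q)}(x^t)\le2\,\mathbb E\varphi_{\pi(q)}(\tilde x^t)+L\Delta^2=2a_t+L\Delta^2.$$
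Likewise $\mathbb E\langle g_{I^t},x^t\rangle=\mathbb E\langle g_{\pi(q)},\tilde x^t-x^t\rangle$, and Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Lemma 5

Put $z=x^s$, $P=U_{m-s+1}$, and
$$\rho_0^2=\eta m\varphi_P(z)+\eta^2m^2\|g_P\|^2+\Xi,\qquad Y_t=\|x^t-z\|^2+\rho_0^2.$$
Since $|P|\ge n/2$, we have $\mathbb E\rho_0^2\le\eta ma_s+3\Xi$. From now on, condition on the first $s-1$ batches. It suffices to show that $\mathbb EY_t\le400\rho_0^2$ and $\sum_t\mathbb EQ_t\le\rho_0^2/8$.

*Step 1: crude bounds.* Let $V\subseteq P$ with $|V|\ge b$. Then $\varphi_V(z)\le m\varphi_P(z)$ and $\|g_V\|^2\le m\sigma_\star^2$. Since $\eta L\le n/2$, it follows that $\eta^2\|\nabla f_V(z)\|^2\le4n\rho_0^2$. By $L$-smoothness and Lemma 1(a), every path satisfies
$$Y_{t+1}\le e^{2\nu}Y_t,\qquad4\eta^2\|\nabla\varphi_V(x^t)\|^2\le e^{2\nu}Y_t,\tag{8}$$
where $e^{2\nu}=9n^2$. This settles the case $\rho_0=0$, so assume $\rho_0>0$. It also shows that $\|x^t-z\|$ and $8\eta\|\nabla\varphi_V(x^t)\|$ are at most $\bar\rho=4e^{\nu m}\rho_0$ for $s\le t\le m$.

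*Step 2: good sets.* Let $\epsilon_j=10^{-4}/(j\nu)$, so that $\sum_{j\le m}\epsilon_j\le10^{-4}$. For $1\le j\le m-s+1$, call $U_j$ *good* if, whenever $\|x-z\|\le\bar\rho$ and $\|w\|\le\bar\rho$,
$$\eta\,\mathrm B_{U_j}(x+w,x)\le\frac{\|w\|^2}{32}+\epsilon_j\big(\|x-z\|^2+\rho_0^2\big).$$
We claim that
$$\Pr[U_j\text{ is not good}]\le10^{-4}e^{-10j\nu}.\tag{9}$$
If $\Lambda=\min\{L,m\ell\}$, every $U_j$ is good by Lemma 1(b).

Otherwise, consider the grid $2^i\sqrt{\epsilon_m}\rho_0$, $i\ge0$, up to its first point above $\bar\rho$. It has $O(n^2)$ points. Apply Lemma 2 to all grid pairs $h\le\rho$, with $r=jb$ and $X=C_4j\nu$. For large $C_4$, the total failure probability is at most the right side of (9).

Given $x$ and $w$, round $\|w\|$ up to a grid point $h$, and round $\max\{h,\|x-z\|\}$ up to a grid point $\rho$. Then $h^2\le4\|w\|^2+\epsilon_m\rho_0^2$ and $\rho\le h+2\|x-z\|$. For small $c$, the stepsize condition gives
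$$\eta\,\mathrm B_{U_j}(x+w,x)\le(8+4C_4)c\,h^2+\frac{26c}{\nu\sqrt j}\,h\rho\le\frac{h^2}{128}+\epsilon_j\|x-z\|^2.$$
This proves (9).

Suppose $U_i$ is good and $V\subseteq U_i$ has size at least $\max\{b,|U_i|/2\}$. Then $\mathrm B_V\le2\mathrm B_{U_i}$. With $w=-8\eta\nabla\varphi_V(x^t)$,
$$0\le\varphi_V(x^t+w)=\varphi_V(x^t)-\frac{\|w\|^2}{8\eta}+\mathrm B_V(x^t+w,x^t).$$
Rearranging,
$$4\eta^2\|\nabla\varphi_V(x^t)\|^2\le\eta\varphi_V(x^t)+2\epsilon_iY_t.\tag{10}$$

*Step 3: a recursion.* Fix $j\ge0$ and condition also on the set $U_j$, where $U_0=\emptyset$. Consider a step $t\ge s$ with $i=m-t+1\ge\max\{2j,1\}$. Let $\mathbb E_t$ denote expectation given $U_j$ and the first $t-1$ batches. Under $\mathbb E_t$, the batch $I^t$ is uniform in $V=U_i\setminus U_j$.

Let $G_t$ be the event that $U_i,\dots,U_{m-s+1}$ are all good. It is determined before step $t$, and it decreases with $t$. On $G_t$, expand the square and use (10), Lemma 1(c), and $\langle\nabla\varphi_V(x^t),x^t-z\rangle\ge\varphi_V(x^t)-\varphi_V(z)$. The total coefficient of $\varphi_V(x^t)$ is $-2\eta+\eta/2+4\eta^2L/b\le0$. Bounding the remaining term $2\eta\|g_V\|\|x^t-z\|$ by the AM–GM inequality, we get
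$$\mathbb E_tY_{t+1}\le\Big(1+\epsilon_i+\frac1{\sqrt{mi}}\Big)Y_t+E_t,$$
where
$$E_t=2\eta\varphi_V(z)+\eta^2\sqrt{mi}\,\|g_V\|^2+2\eta^2\mathbb E_t\|g_{I^t}\|^2.$$
The product of the multipliers is at most $e^3$. Hence
$$\mathbb E[\mathbf 1_{G_t}Y_{t+1}\mid U_j]\le e^3\Big(\rho_0^2+\sum_{t'=s}^t\mathbb E[E_{t'}\mid U_j]\Big).\tag{11}$$

For $j=0$, we have $\mathbb E\varphi_V(z)=\varphi_P(z)$ and $\mathbb E\|g_V\|^2\le\|g_P\|^2+2\sigma_\star^2/|V|$, and similarly for $g_{I^t}$. The sum in (11) is then at most $8\rho_0^2$. For $j\ge1$, the bounds at the start of Step 1 make it at most $8n^2\rho_0^2$.

*Step 4: exceptional sets.* Let $j^*$ be the largest $j$ for which $U_j$ is not good, or $0$ if there is none. By (11) and (10),
$$\mathbb E[\mathbf 1_{\{j^*=0\}}Y_t]\le200\rho_0^2,\qquad\sum_t\mathbb E[\mathbf 1_{\{j^*=0\}}Q_t]\le0.04\rho_0^2.$$
On $\{j^*=j\}$ with $j\ge1$, use (11) for the steps with $i\ge2j$, and (8) for the fewer than $2j$ later steps. With (9), this gives
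$$\mathbb E[\mathbf 1_{\{j^*=j\}}Y_t]\le10^{-4}e^{-10j\nu}\cdot200n^2e^{4j\nu}\rho_0^2.$$
By (8), $Q_t\le e^{2\nu}Y_t$. So $\sum_t\mathbb E[\mathbf 1_{\{j^*=j\}}Q_t]\le0.02\cdot3^{-j}\rho_0^2$. Summing over $j$ proves both claims. ∎

## Appendix C. Proofs of the Lemmas for Bound II

### C.1 Proof of Lemma 6

*Dimension.* By (3), both $\ell$ and $L/b$ are at most $\Lambda/4$. So (1) gives $\Lambda^2\le4L\ell d/b\le4\ell d\Lambda/\nu^2$. Using $\eta\ge C\nu^2/\Lambda$,
$$\frac b{\eta^2L\ell}\le\frac{4d}{C^2\nu^4},\qquad\frac1{\eta\ell}\le\frac{4d}{C\nu^4}.$$
The dimension is $2d_0+3=O\big(\nu^3/(\eta\ell)+\nu^2b/(\eta^2L\ell)\big)$, which is at most $d$ for large $C$.

*Convexity.* For $u>0$, write $T=-\tau u^2\Gamma(v/u,y/u)$, where $\Gamma(v,y)=\chi(\|y\|^2)\langle\Psi(v/\delta),y\rangle$. The function $\Gamma$ is supported in $\{\|v\|\le1,\|y\|\le1\}$. Its derivatives of order at most two are $O(d_0^2/\delta^2)=O(n^{16})$.

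Hence $T$ is smooth away from the origin, with Hessian norm $O(\tau n^{16})\le\mu$. By homogeneity, $\nabla T$ is $\mu$-Lipschitz everywhere. The bilinear term in (4) has Hessian norm at most $\sqrt2\mu$. The first term has Hessian $4\mu I$, and the remaining terms are convex. So $\eta f_i$ is $\mu$-strongly convex. It is also positively homogeneous of degree two, so it attains its minimum $0$ at the origin.

*Smoothness.* By Lemma 3(a), the smoothness constant of $\eta f_i$ is at most $9\mu+\theta^2+4400b/b_0\le\eta L$. That of $\eta f$ is at most
$$9\mu+\theta^2+400\Big(\theta^2+\frac{20(J+1)}m\Big)\le\eta\ell.\qquad∎$$

### C.2 Proof of Lemma 7

By homogeneity, assume that $u=1$ at the start. Let $t_1=\lceil32\nu/\theta^2\rceil=O(m/(C\nu))$, which is less than $t_0$. We work on the event that

- every batch contains between $b_0/2$ and $2b_0$ active indices, and
- the first $t_1$ batches contain at most $b_0/1600$ elements of $R_0$.

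The means of these counts are $b_0$ and at most $rt_1/m=O(b_0/C)$, respectively. Since $b_0\ge C_1\nu$, Chernoff bounds show that the event has probability at least $1-1/n$.

Suppose that, at the current point, $T$ vanishes locally, $\|v\|\le u$, and the hypothesis of Lemma 3(b) holds for a set $R$. Then a step with batch $I$ has the form
$$\begin{aligned}
u^+&=(1+O(\mu))u+\mu(y_0-u)_+,\\
v^+&=(1-4\mu)v+\delta u\sum_{i\in I}\xi_i,\\
y^+&=ay-\lambda\langle c_R,y\rangle c_R-\mu(y_0-u)_+e_0.
\end{aligned}\tag{12}$$
Here $e_0$ is the zeroth basis vector, $a\in[\frac12,1-\theta^2]$, and $0\le\lambda\le200|I\cap R|/b_0$. The upper bound on $\lambda$ is attained if $|\langle c_R,y\rangle|\ge2N$, and $\lambda=0$ if $|\langle c_R,y\rangle|\le N$.

The first two lines keep $\|v\|=O(\mu n)u\le u$ and $u>0$ throughout the epoch. We verify the other two conditions by induction along the steps.

*Phase 1: recording ($t<t_0$).* As long as $y_0\le u$, (12) gives $u=1+O(\mu m)$. It also shows that $v/(\delta u)$ is within $1/20+O(\mu mn)\le1/10$ of $W+\sum_{i\text{ seen}}\xi_i$. Before a step $t<t_0$, the zeroth coordinate of this vector is at most $t_0-1.65$. So $T$ vanishes locally.

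During the first $t_1$ steps, apply (12) with $R=R_0$. It gives $w^+=(a-\lambda)w$ and $(y^\perp)^+=ay^\perp$. The values of $\lambda$ sum to at most $1/8$, so $w\ge0$ and $\|y^\perp\|\le\theta w/12$ throughout. Hence $y_0\le0$, and $|\langle c_{R'},y\rangle|\le\frac7{12}\theta w<N$ for $R'\ne R_0$, as required.

After these steps, $\|y\|\le2n^5e^{-32\nu}\le\varepsilon/2$. From then until step $t_0$, all the quantities $|\langle c_R,y\rangle|$ are below $\varepsilon u\le N$, and $y_0<u$. So $y$ only shrinks.

*Phase 2: the push ($t=t_0$).* Let $R$ be the set of active indices not yet seen. Then $|R|\le r$, and $v/(\delta u)$ is within $1/10$ of $Z_R$. Thus $T=-\tau u\langle c_R,y\rangle$ locally. This adds $\tau uc_R$ to $y^+$ in (12), and its effect on $u$ is absorbed by the $O(\mu)$ term.

From now on, write $y=w_tc_R+y^\perp$ before step $t$, with $y^\perp\perp c_R$. At $t=t_0+1$ we have $w_t\ge\tau/2$ and
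$$\|y^\perp\|\le2\mu|w_t|,\qquad|w_t|\ge4\varepsilon u.\tag{13}$$

*Phase 3: amplification ($t_0<t\le m$).* Under (13), the hypothesis of Lemma 3(b) holds for $R$, and $|w_t|\ge2N$. Every active index in the batch belongs to $R$, so $\lambda\in[100,400]$. Thus (12) gives
$$-401\le w_{t+1}/w_t\le-98,\qquad\|(y^\perp)^+\|\le4\mu|w_t|,\qquad u^+\le2u+\mu\|y\|.$$
These bounds preserve (13).

We must also check that $T$ vanishes locally. Until $y_0$ first exceeds $u$, the estimate on $v$ from Phase 1 remains valid. The zeroth coordinate of $v/(\delta u)$ is then at least $t_0-1/10$, which is outside the support of $\Psi$. Once $y_0>u$, we have $\|y\|>u$, and the displayed bounds preserve this inequality. The factor $\chi$ then vanishes.

*The end of the epoch.* Since $J$ is odd, $w_m>0>w_{m+1}$. Also $w_m\ge98^{J-1}\tau/2\ge n^{20}$. Write $\beta=\theta/4$. By (13), $|y_0-\beta w_t|\le0.1\beta|w_t|$. The first line of (12) therefore gives
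$$u_{m+1}\ge0.9\mu\beta w_m\ge n^{10},\qquad u_t\le2+2\mu\beta\sum_{t_0<i<t}|w_i|.$$
Consequently,
$$\sum_{t\le m}u_t\le2m+2\mu\beta w_m\sum_{j\ge1}j\,98^{-j}\le\frac{u_{m+1}}4.$$

Unroll the second line of (12). In $v_{m+1}/(\delta u_{m+1})$, batch $t$ has a weight in $[0,u_t/u_{m+1}]$, and these weights sum to at most $1/4$. The active indices of the batches after $t_0$ lie in $R$, so those batches contribute a point of $W$. Everything else has norm $O(n)/u_{m+1}\le1/20$.

Finally, $|w_{m+1}|\le401w_m\le n^5u_{m+1}$ and $\|y^\perp\|\le2\mu|w_{m+1}|\le\theta|w_{m+1}|/16$. The final point is therefore ready, with $R$ in place of $R_0$. ∎
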